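# A Lower Bound Theorem for Parametric Linear Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines the smallest number of critical regions that a non-degenerate (multi)parametric linear program (pLP) can have. We consider pLPs in standard form over a polytope, with $d\ge2$ parameters that enter the cost and range over all of $\mathbb R^d$. Suppose that there are $m$ equality constraints, and that each of the $n$ variables is basic in one region and non-basic in another. We prove that there are then at least $n+(d-2)(m-1)$ regions, and that this number is attained for all $m\ge1$ and $n\ge m+d$. The case $n=m+d$ is Barnette's lower bound on the number of vertices of a simple polytope.**

**The result follows from an inequality that holds for every polytope of dimension at least three. It bounds the number of vertices from below in terms of the dimensions of the deformation cones of the polytope and of its polar.**

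## I. INTRODUCTION

An explicit model predictive controller stores one affine law for each critical region of a parametric program. The number $N_r$ of regions therefore governs both the memory that the controller needs and the effort of computing it [1]. When the control cost is linear, dualisation leads to one of the (multi)parametric linear programs

$$\min_\lambda\ \{(Ex)^T\lambda \mid \lambda\in D\}, \tag{1}$$

$$\min_\lambda\ \{(Ex+c)^T\lambda \mid \lambda\in D\}, \tag{2}$$

where $x\in\mathbb R^d$ is the parameter, $D\triangleq\{\lambda\in\mathbb R^n\mid A\lambda=b,\ \lambda\ge0\}$, and $A$ has $m$ rows. In the control problem, $m$ is the number of decision variables and $n$ the number of constraints.

Jones and Maciejowski [2] identify the regions of (1) with the vertices of the polytope $E^TD$, and enumerate them by reverse search in time linear in $N_r$. Work on this output size has concentrated on how large it can be. It is exponential in the worst case [3], and upper bounds are available for structured problems [4].

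In this paper we ask how *small* it can be. A variable that is always basic, or never basic, has no effect on the solution. We therefore count only the $\bar n$ variables that change status between regions, of which $\bar m$ lie in each basis. For $d\ge2$, bounded $D$, non-degenerate data and $x$ ranging over $\mathbb R^d$, we show that both problems satisfy

$$N_r\ \ge\ \bar n+(d-2)(\bar m-1), \tag{3}$$

and that equality occurs for all possible values of $\bar n$ and $\bar m$.

If $E^TD$ is a copy of $D$, then (3) is Barnette's theorem that a simple $d$-polytope with $n$ facets has at least $n+(d-2)(n-d-1)$ vertices [5]. That theorem gives no information in general, because the projection loses vertices of $D$ and its image is not simple. Our approach is to extend it to arbitrary polytopes. The number of facets is replaced by the dimension of the space of deformations, and a second term accounts for the dimensions lost in the projection.

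Section II gives the background. Section III shows how a pLP deforms and lifts the polytope $E^TD$. The inequality for polytopes is proved in Section IV. It is applied to (1) and (2), and compared with earlier bounds, in Section V. Section VI contains two extensions, and Section VII constructs problems that attain (3).

## NOTATION

The columns of $A$ indexed by $B$ are written $A_{*,B}$, and the rows of $E$ indexed by $B$ are written $E_{B,*}$. A *ridge* of a $d$-polytope is a face of dimension $d-2$. A set of vertices is *connected* if it induces a connected subgraph of the graph of the polytope. A face is said to lie in a set of vertices if all of its vertices do.

## II. PRELIMINARIES

### A. Parametric Linear Programming

We assume throughout that $\operatorname{rank}A=m$, that $D$ is bounded, and that $Q\triangleq E^TD$ has dimension $d$. The basic solution of a basis $B$ is written $\lambda^B$. The *critical region* of $B$ is the set of $x\in\mathbb R^d$ for which $B$ is optimal. We call $B$ *critical* if this set is full-dimensional, and $N_r$ is the number of critical bases.

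*Definition 1 (Non-degeneracy):* pLP (1) is non-degenerate if (N1) and (N2) hold, and pLP (2) is non-degenerate if (N3) holds as well.

- (N1) Every feasible basis satisfies $A_{*,B}^{-1}b>0$.
- (N2) Every boundary point of $Q$ has exactly one preimage in $D$.
- (N3) Among the preimages in $D$ of any point of $Q$, exactly one minimises $c^T\lambda$.

Condition (N1) holds for generic $b$, and is what the lexicographic perturbation in [2] achieves. Conditions (N2) and (N3) hold for generic $E$ and $c$. Indeed, suppose that $E^T$ and $[E\ \ c]^T$ have maximal rank on the direction space of every face of $D$. An optimal face of (1) with $x\ne0$ is mapped by $E^T$ into a hyperplane, and an optimal face of (2) is mapped by $[E\ \ c]^T$ into a hyperplane. These faces therefore have dimension at most $d$, and $E^T$ is injective on them.

If (1) is non-degenerate, then each proper face of $Q$ is the bijective image of a face of $D$. The vertices of $Q$ correspond to the critical bases [2, Theorem 4], and its edges are pivots.

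If (2) is non-degenerate, then the same holds for the *lower faces* of $[E\ \ c]^TD$, which are the faces that minimise some functional $(x,1)$. They project to a subdivision of $Q$, and by (N2) this subdivision does not divide any proper face of $Q$.

*Definition 2 (Switching index):* An index is *switching* if it belongs to one critical basis and not to another. We write $\bar n$ for the number of switching indices, $\bar m$ for the number that lie in a critical basis, and $\bar e\triangleq\bar n-\bar m$.

The number $\bar m$ is the same for every critical basis, since the remaining basic indices are common to all of them.

### B. Graphs of Polytopes

We use the following standard facts [6], [7].

- (G1) The graph of a $k$-polytope is $k$-connected (Balinski). Hence at least $k$ edges join the parts of any partition of its vertices into two non-empty sets. If one vertex is deleted first, then at least $k-1$ edges do.
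- (G2) The vertices outside a proper face are connected, and every vertex of the face has a neighbour among them.
- (G3) The boundaries of the 2-faces generate the cycle space of the graph over $\mathbb F_2$.
- (G4) The facets containing a face $L$ are linked through ridges containing $L$. If $L$ has codimension three, they form a cycle in this way.
- (G5) A face is affinely spanned by any of its vertices together with the neighbours of that vertex in the face. If it has dimension at least two, it is also spanned by its 2-faces through any one of its edges.

## III. PLP AS A DEFORMABLE POLYTOPE

Let $Q$ be any $d$-polytope, with vertex set $V$.

*Definition 3 (Deformation):* A deformation is a map $\xi:V\to\mathbb R^d$ such that $\xi(v)-\xi(w)$ is a multiple of $v-w$ for every edge $vw$. For $K\subseteq V$, let $\tau(K)$ be the dimension of the space of deformations that vanish outside $K$. Let $\beta(Q)$ be the dimension of the space of all deformations modulo the constant ones.

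This description goes back to Shephard and Kallay. The number $\beta(Q)$ is the dimension of the deformation cone of $Q$, and it equals one exactly when $Q$ is Minkowski indecomposable (see [8]).

*Definition 4 (Lifting):* A lifting is a map $\phi:V\to\mathbb R^s$ that extends to an affine map on each facet. Let $\alpha(Q)$ be the dimension of the space of real-valued liftings.

Given a lifting $\phi$ and a non-empty set $Y\subseteq V$, we define

$$\operatorname{cl}Y\triangleq\{v\in V\mid\phi(v)\in\operatorname{aff}\phi(Y)\},\qquad \nu(Y)\triangleq|Y|-1-\dim\operatorname{aff}\phi(Y).$$

The number $\nu(Y)\ge0$ counts affine dependencies. Adding a new vertex to $Y$ never decreases it, and increases it by one if the vertex lies in $\operatorname{cl}Y$.

A non-degenerate pLP supplies both objects. The basic solutions form a lifting, and a change in $b$ gives a deformation. The next lemma measures their dimensions.

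*Lemma 1:* Assume (N1). Let $\mathcal B$ be a set of feasible bases that forms a connected graph whose edges are pivots, and let $B_0\in\mathcal B$.

1. The basic solutions span an affine space of dimension $e$, where $e$ is the number of indices outside $B_0$ that lie in some member of $\mathcal B$.
2. Let $T$ be a matrix with $T\lambda^B\neq T\lambda^{B'}$ on every edge $BB'$. For $\eta\in\mathbb R^n$ supported on $B_0$, let $\lambda^B(\eta)$ be the basic solution with right-hand side $A\eta$, and put $\xi_\eta(B)\triangleq T(\lambda^B(\eta)-\eta)$. Then $\xi_\eta(B)-\xi_\eta(B')$ is a multiple of $T\lambda^B-T\lambda^{B'}$ on every edge, and $\xi_\eta(B)=0$ if $\eta$ is supported on $B$. If $\xi_\eta$ vanishes identically, then $\eta$ is supported on every member of $\mathcal B$.

*Proof:* List the bases, starting at $B_0$, so that each is adjacent to an earlier one. Each later basis contains at most one index that has not occurred before, and so exactly $e$ of them contain such an index. At that index their solution is positive and all earlier solutions are zero. The dimension is therefore at least $e$. It is at most $e$ because a solution of $A\lambda=b$ is determined by its coordinates outside $B_0$.

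For an edge $BB'$, the kernel of $A_{*,B\cup B'}$ is one-dimensional. Hence $\lambda^B(\eta)-\lambda^{B'}(\eta)=t(\lambda^B-\lambda^{B'})$ for some scalar $t$, which gives the first claim of part 2. If $\eta$ is supported on $B$, then $\lambda^B(\eta)=\eta$. If $\xi_\eta$ vanishes identically, then $t=0$ on every edge, and so $\lambda^B(\eta)=\lambda^{B_0}(\eta)=\eta$ for all $B\in\mathcal B$. ■

## IV. COUNTING VERTICES

In this section $Q$ is an arbitrary polytope of dimension $d\ge3$, with graph $G$ and a fixed lifting $\phi$. We show that each independent deformation, apart from the dilation, forces $d-1$ affine dependencies among the lifted vertices.

The plan of fixing the facets one at a time, and counting the vertices exposed at each step, comes from Barnette's proof [5], [6, §19]. The additional difficulty here is that the vertices counted must already lie in the affine span of those found earlier.

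### A. Cuts

For $K\subset V$, let $\delta K$ be the set of edges with exactly one end in $K$. We call this end the *inner* end, and write $\partial K$ for the set of inner ends.

*Lemma 2:* Suppose that $K$ and $V\setminus K$ are non-empty and connected.

1. Any two edges of $\delta K$ are linked by a sequence of edges of $\delta K$ in which consecutive edges lie in a common 2-face.
2. Let $\emptyset\ne\Gamma\subset\delta K$ with $|\delta K\setminus\Gamma|\ge d-1$. Then at least $d-1$ edges of $\delta K\setminus\Gamma$ lie in a facet that contains an edge of $\Gamma$.

*Proof:* A 2-face contains an even number of edges of $\delta K$, and a class of linked edges contains all of these or none. By (G3), each class meets every cycle in an even number of edges. Since both sides are connected, any two edges of $\delta K$ lie on a cycle that contains no other edge of $\delta K$. They therefore belong to the same class, which proves part 1.

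Call a face *cut* if it contains an edge of $\delta K$, and call a facet *marked* if it contains an edge of $\Gamma$. If every cut facet is marked, part 2 is immediate. Otherwise, part 1 and (G4) give a cut ridge that lies in one marked and one unmarked facet. Call such ridges *separating*. An edge of $\delta K$ in a separating ridge lies in a marked facet and is not in $\Gamma$, so it suffices to find $d-1$ such edges.

If $d=3$, the ridges are edges. Every marked facet contains an even number of edges of $\delta K$. Summing over the marked facets shows that the number of separating edges is even, and hence at least two.

Let $d\ge4$, and let $R$ be a separating ridge. By (G1), it contains at least $d-2$ edges of $\delta K$. Choose a cut $(d-3)$-face $L$ of $R$. The cycle of facets around $L$ has both marked and unmarked members, so there is a second separating ridge $R'$, with $R\cap R'=L$. By (G2), the edges of $R'$ that are not in $L$ connect all the vertices of $R'$. Since $R'$ is cut, one of these edges is in $\delta K$, and it does not lie in $R$. ■

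### B. Caps

*Definition 5 (Cap):* A non-empty set $K\subset V$ is a cap if

- (C1) $K$ and $V\setminus K$ are connected, and $|V\setminus K|\ge2$;
- (C2) every vertex of $K$ has at most one neighbour outside $K$;
- (C3) any two vertices of $\partial K$ are joined by a path, each edge of which belongs to a facet lying in $K$.

The following lemma shows that the deformations fixing a connected set are carried by disjoint caps.

*Lemma 3:* If $X\subseteq V$ is connected and $|X|\ge2$, then there are pairwise disjoint caps $K_1,\dots,K_s\subseteq V\setminus X$, with $s\ge0$, such that $\sum_j\tau(K_j)\ge\tau(V\setminus X)$.

*Proof:* Let $U$ be the space of deformations that vanish on $X$. If $F$ is a facet with normal $x_F$ and $\xi\in U$, then $x_F^T\xi(v)$ has the same value at all vertices $v$ of $F$. Call $F$ *moving* if this value is non-zero for some $\xi\in U$.

Moving facets are disjoint from $X$, and a vertex on no moving facet is fixed by all of $U$. If an edge $vw$ lies in no moving facet, then $\xi(v)$ is orthogonal to the normals of all facets through $vw$, and so is parallel to $vw$. Two such edges at $v$ would force $\xi(v)=0$ for all $\xi\in U$. A vertex of a moving facet therefore has at most one such edge.

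Let $H_1,H_2,\dots$ be the components of the graph formed by the vertices and edges of the moving facets. Let $X_i$ be the vertex set of the component of $G-H_i$ that contains $X$, and put $K_i\triangleq V\setminus X_i$. The set $K_i$ consists of $H_i$ and the other components of $G-H_i$, so (C1) holds. An edge of $\delta K_i$ has its inner end in $H_i$ and lies in no moving facet. This gives (C2) and (C3).

Any two of these caps are nested or disjoint. For $i\ne j$, the connected graph $H_j$ lies either in $K_i$ or in $X_i$. In the first case $X_i\subseteq X_j$, and so $K_j\subseteq K_i$. The same holds with $i$ and $j$ exchanged. In the remaining case $H_j$ lies in $X_i$ and $H_i$ lies in $X_j$. The connected set $K_i$ then avoids $H_j$ and meets $X_j$, so it is contained in $X_j$.

Keep only the maximal caps. For $\xi\in U$, the map that equals $\xi$ on $K_j$ and zero elsewhere is a deformation, because $\xi$ moves the inner end of each edge of $\delta K_j$ along that edge. These maps sum to $\xi$, which proves the inequality. ■

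### C. Exploring the Graph

We say that $Y\subseteq V$ *enters* a cap $K$ if there is a non-empty set $\Gamma\subset\delta K$ such that

- (E1) $Y\cap K$ is the set of inner ends of $\Gamma$;
- (E2) every facet containing an edge of $\Gamma$ lies in $\operatorname{cl}Y$;
- (E3) $|\delta K\setminus\Gamma|\ge d-1$.

Call $K$ *admissible* if every $Y$ that enters it satisfies

$$\nu(Y\cup K)\ \ge\ \nu(Y)+(d-1)\,\tau(K). \tag{4}$$

*Lemma 4:* Let $Z\subseteq V$ be connected. Suppose that $Y$ meets $Z$, and that every vertex outside $Z$ with a neighbour in $Z$ lies in $\operatorname{cl}Y$. If $K_1,\dots,K_s\subseteq Z\setminus Y$ are pairwise disjoint admissible caps, then

$$\nu(Y\cup Z)\ \ge\ \nu(Y)+(d-1)\sum_j\tau(K_j).$$

*Proof:* We enlarge $Y$ in rounds. At the start of each round, every $K_j$ is either contained in $Y$ or disjoint from it. If $Z\not\subseteq Y$, choose $w\in Y\cap Z$ with a neighbour in $Z\setminus Y$, and add to $Y$ all neighbours of $w$ in $Z$. By (G5), every facet through $w$ now lies in $\operatorname{cl}Y$.

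Let $K_j$ be a cap that has just met $Y$ for the first time, and let $\Gamma$ be the set of edges from $w$ to $K_j$. Conditions (E1) and (E2) hold. By (C1), the graph $G-w$ has vertices both inside and outside $K_j$, so (G1) gives (E3). Adding $K_j$ to $Y$ therefore increases $\nu$ by at least $(d-1)\tau(K_j)$. We do this for each such cap in turn, which completes the round. Every cap is added in some round, and no step decreases $\nu$. ■

*Lemma 5:* Every cap is admissible.

*Proof:* We use induction on $|K|$. Let $Y$ enter $K$ through $\Gamma$, and put $Y_1\triangleq Y\cup\partial K$.

*Step 1: $\nu(Y_1)\ge\nu(Y)+d-1$.* Take the $d-1$ edges provided by Lemma 2. By (C2) and (E1), their inner ends are distinct and are not in $Y$. By (E2), they lie in $\operatorname{cl}Y$.

*Step 2: every facet containing an edge of $\delta K$ lies in $\operatorname{cl}Y_1$.* Suppose that both ends of an edge $vw\in\delta K$ lie in $\operatorname{cl}Y_1$, as they do for the edges of $\Gamma$. A 2-face through $vw$ contains a second edge of $\delta K$. By (C2), its inner end $v'\in Y_1$ differs from $v$ and $w$. The three vertices $v,w,v'$ span the 2-face, and $\phi$ is affine on it because $d\ge3$. The whole 2-face therefore lies in $\operatorname{cl}Y_1$. By part 1 of Lemma 2, this propagates to every 2-face that contains an edge of $\delta K$. The claim follows from (G5).

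*Step 3: passing to smaller caps.* Choose $v\in\partial K$. A deformation that vanishes outside $K$ can move $v$ only along its edge in $\delta K$, and so $\tau(K\setminus\{v\})\ge\tau(K)-1$. Apply Lemma 3 to the connected set $(V\setminus K)\cup\{v\}$. This gives pairwise disjoint caps $K_j\subseteq K\setminus\{v\}$ with

$$\sum_j\tau(K_j)\ \ge\ \tau(K)-1. \tag{5}$$

They are admissible by induction.

*Step 4: the caps that meet $\partial K$.* Let $K_j$ be such a cap, and let $\Gamma_j$ be the set of edges of $\delta K$ whose inner end is in $K_j$. Then $\Gamma_j\subseteq\delta K_j$. Condition (E1) holds for $Y_1$ because $Y_1\cap K=\partial K$, and (E2) holds by Step 2.

For (E3), use (C3) to join $v\notin K_j$ to a vertex of $\partial K\cap K_j$. Some edge of this path is in $\delta K_j$, and it belongs to a facet lying in $K$. By (G1), this facet contains at least $d-1$ edges of $\delta K_j$. They have both ends in $K$, so none of them is in $\Gamma_j$.

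Hence $Y_1$ enters $K_j$, and this remains true when other caps are added, since the caps are disjoint. Adding these caps in turn gives a set $Y_2$, and each increases $\nu$ by at least $(d-1)\tau(K_j)$.

*Step 5: the remaining caps.* These are disjoint from $Y_2$. By Step 2, Lemma 4 applies to them with $Z=K$. Together with Steps 1 and 4, this yields

$$\nu(Y\cup K)\ \ge\ \nu(Y)+(d-1)+(d-1)\sum_j\tau(K_j),$$

and (4) follows from (5). ■

We can now state the inequality for polytopes.

*Theorem 1:* Let $Q$ be a polytope of dimension $d\ge3$ with vertex set $V$. For every lifting, and every connected set $X\subseteq V$ with $|X|\ge2$,

$$\nu(V)\ \ge\ \nu(X)+(d-1)\,\tau(V\setminus X). \tag{6}$$

In particular,

$$|V|\ \ge\ \alpha(Q)+(d-1)\big(\beta(Q)-1\big). \tag{7}$$

*Proof:* The caps of Lemma 3 are admissible by Lemma 5. Lemma 4 with $Z=V$ and $Y=X$ gives (6).

For (7), let the components of $\phi$ be a basis of the real-valued liftings. These include the constants, so $\nu(V)=|V|-\alpha(Q)$. Let $X$ be the two ends of an edge. The deformations that fix one end form a space of dimension $\beta(Q)$, and they move the other end along the edge. Hence $\tau(V\setminus X)\ge\beta(Q)-1$. ■

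## V. NUMBER OF CRITICAL REGIONS

### A. Linear Parameter Dependence

*Theorem 2:* If $d\ge2$ and pLP (1) is non-degenerate, then $N_r\ge\bar n+(d-2)(\bar m-1)$.

*Proof:* If $d=2$, then $Q$ is a polygon with $N_r$ edges. On a circuit around it, every switching index enters the basis at least once, and one index enters along each edge. Hence $N_r\ge\bar n$.

Let $d\ge3$. The map that sends each vertex of $Q$ to its basic solution is a lifting, because $E^T$ maps a face of $D$ bijectively onto each facet. Part 1 of Lemma 1 then gives $\alpha(Q)\ge\bar e+1$.

Apply part 2 with $T=E^T$, to vectors $\eta$ supported on the $\bar m$ switching indices of a critical basis $B_0$. The map $\eta\mapsto\xi_\eta$ is linear and injective, and its values are deformations that vanish at $B_0$. Hence $\beta(Q)\ge\bar m$. By (7),

$$N_r\ \ge\ \bar e+1+(d-1)(\bar m-1)\ =\ \bar n+(d-2)(\bar m-1).\qquad ■$$

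### B. Affine Offset

Homogenising (2) adds a parameter, but only the lower faces of the resulting polytope correspond to regions. We therefore use the relative inequality (6).

*Theorem 3:* Let $d\ge2$, and let pLP (2) be non-degenerate. Let $k$ be the number of its switching indices that belong to every critical basis of (1). Then

$$N_r\ \ge\ \bar n+(d-2)(\bar m-1)+k.$$

*Proof:* Let $W$ be the set of lower vertices of $[E\ \ c]^TD$, and let $W_0\subseteq W$ be those that lie over vertices of $Q$. The set $W_0$ corresponds to the critical bases of (1). That problem has $\bar m-k$ switching indices in each basis and, say, $e_0$ outside it. By Theorem 2,

$$|W_0|-1-e_0\ \ge\ (d-1)(\bar m-k-1). \tag{8}$$

Take a point $p\in\mathbb R^{d+1}$ high above an interior point of $Q$, and put $P\triangleq\operatorname{conv}(W\cup\{p\})$. The lower facets remain facets of $P$. So do the pyramids with apex $p$ over the lower faces that project to facets of $Q$, since their hyperplanes tend to the vertical supporting hyperplanes as $p$ rises. Every ridge of these facets lies in two of them, so $P$ has no other facets. Its edges are thus the lower edges and the edges from $p$ to $W_0$.

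Send the vertex with basis $B$ to $(\lambda^B,0)$, and send $p$ to $(0,1)$. This is a lifting of $P$. The set $X\triangleq W_0\cup\{p\}$ is connected, and part 1 of Lemma 1 gives

$$\nu(W\cup\{p\})=N_r-1-\bar e,\qquad \nu(X)=|W_0|-1-e_0.$$

Apply part 2 with $T=[E\ \ c]^T$, to vectors $\eta$ supported on the $k$ indices in the statement, and set $\xi_\eta(p)=0$. This gives a $k$-dimensional space of deformations of $P$ that vanish on $X$. Since $P$ has dimension $d+1\ge3$, inequalities (6) and (8) yield

$$N_r-1-\bar e\ \ge\ (d-1)(\bar m-k-1)+dk\ =\ (d-1)(\bar m-1)+k.\qquad ■$$

*Remark 1:* Condition (N2) cannot be dropped. Let $D$ be a product of $m$ standard $d$-simplices, and let $E^T$ map each factor onto the same $d$-simplex. Then (N1) holds and all $m(d+1)$ indices are switching, but $N_r=d+1$.

### C. Comparison to Existing Bounds

A simple $d$-polytope with $n$ facets has $\beta=n-d$, and every $d$-polytope has $\alpha\ge d+1$. Inequality (7) therefore contains Barnette's bound [5]. It also holds with equality for every simplicial polytope, for which $\alpha=|V|$ and $\beta=1$.

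The closest result known to us for arbitrary polytopes is that a decomposable $d$-polytope has at least $2d$ vertices. This is due to Kallay and to Yost (see [9, §3]), and corresponds to $\beta\ge2$ in (7). For $d\ge3$, Theorem 1 extends it to $|V|\ge(d-1)\beta+2$ for every value of $\beta$, and adds one vertex for each independent non-affine lifting.

Smilansky [10] relates decomposability to the numbers of vertices and facets in dimension three. Padrol and Poullot [8] bound $\beta$ using dependencies among the edges of a given polytope. Adiprasito [11] proves lower bound theorems for Minkowski sums by Lefschetz methods. We know of no earlier bound of the form (3) or (7).

## VI. EXTENSIONS

First, Theorem 1 can be applied to the polar of $Q$. This counts the facets of $Q$, which for pLP (1) correspond to the extreme rays of the critical regions.

*Corollary 1:* A polytope $Q$ of dimension $d\ge3$ has at least $\beta(Q)+d+(d-1)(\alpha(Q)-d-1)$ facets. If $d\ge3$ and pLP (1) is non-degenerate, then its regions have at least $\bar m+d+(d-1)(\bar e-d)$ distinct extreme rays.

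*Proof:* We use the classical correspondence between deformations of $Q$ and liftings of its polar $Q^*$. Place the origin in the interior of $Q$, so that the vertices of $Q^*$ are the normals $x_F$ with $x_F^Tz=1$ on $F$.

A deformation $\xi$ defines the lifting $x_F\mapsto x_F^T\xi(v)$, where $v$ is any vertex of $F$. Conversely, on the facet of $Q^*$ dual to $v$, a real-valued lifting is the restriction of a unique linear form $\xi(v)$. For an edge $vw$, the vector $\xi(v)-\xi(w)$ is orthogonal to the normals of all facets through that edge, and so is parallel to it.

Hence $\alpha(Q^*)=\beta(Q)+d$, and likewise $\alpha(Q)=\beta(Q^*)+d$. The first claim is (7) for $Q^*$. The second follows from $\alpha(Q)\ge\bar e+1$ and $\beta(Q)\ge\bar m$. ■

Second, a bound survives under (N1) alone, if switching indices are replaced by independent components of the control law. Under (N1), the dual problem $\max\{b^Tu\mid A^Tu\le Ex\}$ has a unique optimiser $u^*(x)$.

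*Corollary 2:* Let $d\ge3$ and assume (N1). If $r$ components of $u^*$ are linearly independent modulo linear functions of $x$, then the value function of (1) has at least $(d-1)r+2$ linear pieces.

*Proof:* The pieces correspond to the vertices of $Q$. Given a vertex $v$, choose a feasible basis with $E^T\lambda^B=v$. By (N1), we have $u^*(x)=A_{*,B}^{-T}E_{B,*}x$ wherever $v$ is optimal. Let $\xi(v)$ be the gradient of one component of $u^*$ on this cone.

The cones of adjacent vertices share a $(d-1)$-dimensional face orthogonal to the edge, on which the two linear functions agree. Thus $\xi$ is a deformation, and it is constant only if the component is linear. Hence $\beta(Q)\ge r$, and (7) applies with $\alpha(Q)\ge d+1$. ■

Problems with unbounded $D$, or with a restricted set of parameters, are not covered by these results.

## VII. EXAMPLE

The following construction shows that the bounds cannot be improved. It combines the classical operations of stacking and truncation. The truncating hyperplane is tilted so that the edges of $D$ hidden by the projection contribute no new regions.

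*Theorem 4:* For all $d\ge2$, $m\ge1$ and $n\ge m+d$, there are data for which (1) and (2) are both non-degenerate, have all $n$ indices switching, and have exactly $n+(d-2)(m-1)$ critical regions. The polytope $Q$ has exactly $m+d+(d-1)(n-m-d)$ facets.

*Proof:* We fix $n-m$ and use induction on $m$, maintaining two further properties. First, (1) and (2) have the same critical bases. Second, some lower vertex lies on only one lower facet, and on exactly $d$ edges of it.

For $m=1$, let $D$ be the standard simplex. Let the rows of $E$ be the vertices of a polytope obtained from a $d$-simplex by $n-1-d$ stackings, with the most recent vertex last. This polytope is simplicial, with $n$ vertices and $d+1+(d-1)(n-1-d)$ facets. Choose $c$ generic with $c_n$ large. The lower faces then form a triangulation in which the last vertex lies on a single simplex, and all the claims hold.

For the inductive step, let $B$ be the basis of the distinguished vertex, and put $v\triangleq E^T\lambda^B$. For $j\notin B$, let $f_j$ be the edge direction of $D$ at $\lambda^B$ whose $j$th coordinate is one, and put $g_j\triangleq E^Tf_j$. Let $J$ index the $d$ lower edges at this vertex.

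The vectors $g_j$ with $j\in J$ generate the tangent cone of $Q$ at $v$. Let $\ell$ be the linear form that equals one on each of them. Every other $g_j$ lies in this cone and is non-zero by (N2), so $\ell(g_j)>0$. Put $\gamma_j\triangleq1$ for $j\in J$, and $\gamma_j\triangleq\ell(g_j)/2$ for the other non-basic indices. Every $\lambda\in D$ satisfies

$$\ell(E^T\lambda-v)\ =\ \sum_{j\notin B}\ell(g_j)\lambda_j\ \ge\ \sum_{j\notin B}\gamma_j\lambda_j, \tag{9}$$

with equality exactly on the face $D_J$ of points supported on $B\cup J$.

Now add the constraint $\sum_{j\notin B}\gamma_j\lambda_j\ge\epsilon$, using a slack variable of zero cost, and call the new feasible set $D'$. For small $\epsilon>0$ this cuts off only the vertex $\lambda^B$, and (N1) is preserved. By (9), $E^TD'$ is contained in the truncated polytope

$$Q'\triangleq\{z\in Q\mid\ell(z-v)\ge\epsilon\}.$$

Let $\Lambda$ be the union of the optimal faces of (2). It consists of the cheapest preimage of each point of $Q$, and near $\lambda^B$ it coincides with $D_J$. By (9), a point of $\Lambda$ satisfies the new constraint if and only if its image lies in $Q'$. Hence $E^TD'=Q'$, the cheapest preimages are unchanged, and (N3) is preserved. A preimage in $D'$ of a point on the new facet of $Q'$ gives equality in (9). It therefore lies in $D_J$, on which $E^T$ is injective, and so (N2) is preserved.

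In both problems the basis $B$ is replaced by $d$ critical bases, one for each $j\in J$. Each of the new lower vertices lies on one lower facet and on $d$ of its edges. The slack variable is switching, and the old indices remain switching because $d\ge2$. Thus $m$ and $n$ increase by one, the number of regions increases by $d-1$, and $Q$ gains one facet. ■

Lemma 1 shows that $\bar e\ge d$ and $\bar m\ge1$ in every non-degenerate problem. Theorem 4 therefore attains (3) for every pair $(\bar n,\bar m)$ that can occur.

## REFERENCES

[1] A. Bemporad, F. Borrelli, and M. Morari, "Model predictive control based on linear programming - the explicit solution," *IEEE Transactions on Automatic Control*, vol. 47, no. 12, pp. 1974–1985, 2002.

[2] C. N. Jones and J. M. Maciejowski, "Reverse search for parametric linear programming," in *Proceedings of the 45th IEEE Conference on Decision and Control*, 2006.

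[3] K. G. Murty, "Computational complexity of parametric linear programming," *Mathematical Programming*, vol. 19, pp. 213–219, 1980.

[4] C. Michini and Y. Wang, "Polyhedral structures for parametric linear programs," arXiv:2612.23316, 2026.

[5] D. W. Barnette, "The minimum number of vertices of a simple polytope," *Israel Journal of Mathematics*, vol. 10, pp. 121–125, 1971.

[6] A. Brøndsted, *An Introduction to Convex Polytopes*. Springer, 1983.

[7] G. M. Ziegler, *Lectures on Polytopes*. Springer, 1995.

[8] A. Padrol and G. Poullot, "The graph of implicit edge dependencies for indecomposability and beyond," arXiv:2512.05307.

[9] K. Przesławski and D. Yost, "More indecomposable polyhedra," *Extracta Mathematicae*, vol. 31, no. 2, pp. 169–188, 2016.

[10] Z. Smilansky, "Decomposability of polytopes and polyhedra," *Geometriae Dedicata*, vol. 24, pp. 29–49, 1987.

[11] K. Adiprasito, "Lefschetz and lower bound theorems for Minkowski sums," arXiv:1711.07218, 2017.
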